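# Minimax Regression in Every Dimension under a Bound on Energy and Positive Sectional Curvature

Claude

*Autonomous unpublished manuscript*

The pointwise theory of bandwidth matrices suggests that curvatures of opposite sign do not limit the accuracy of multivariate smoothing. We prove a uniform form of this principle. Consider the $C^2$ functions on the unit cube of $\mathbb R^d$, $d\ge2$, that are bounded by one and for which the Dirichlet energy, plus the integral of the products of pairs of Hessian eigenvalues of equal sign, is at most $V$. No norm of the Hessian is bounded and no direction is prescribed. For uniform design, Gaussian errors and $1\le V\le n^{4/d}$, the minimax integrated squared error is $V^{d/(d+4)}n^{-4/(d+4)}$, up to a power of $\log n$. The upper bound holds for bounded design densities and sub-Gaussian errors, without knowledge of $V$. The main tool is a quantitative version of the theorem that flat graphs are ruled. For $d\ge3$ the Hessian determinant cannot play the same role: Lipschitz functions whose Hessian is nowhere definite are as hard to estimate as all Lipschitz functions.

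AMS subject classifications: primary 62G08; secondary 62C20, 41A46.

Key words and phrases: bandwidth matrix; developable hypersurface; metric entropy; minimax rate; nonparametric regression; saddle point; sectional curvature.

## 1. INTRODUCTION

A regression surface may bend sharply in one direction and hardly at all in another, and these directions may change from point to point. Smoothers with a full, locally varying bandwidth matrix were introduced to exploit this. It is then natural to ask which feature of the surface limits the attainable accuracy once all orientations are allowed.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $I=(0,1)^d$, $d\ge2$. Write $m(x)=E(Y\mid X=x)$, and let $\mathcal H_m$ be the Hessian of $m$.

Cristóbal and Alcalá [9], building on Ruppert and Wand [20] and Terrell and Scott [22], gave a pointwise answer for the local linear smoother. Where $\mathcal H_m(x)$ is definite, the best bandwidth matrix has asymptotic mean squared error proportional to

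$$|\det\mathcal H_m(x)|^{2/(d+4)}\,n^{-4/(d+4)}.\tag{1.1}$$

Where the Hessian has eigenvalues of both signs, the leading bias can be cancelled.

These are limits for a fixed function. The sample size at which they become accurate depends on the size and continuity of $\mathcal H_m$. For example, (1.1) vanishes for every function of one coordinate, however fast it oscillates. The same difficulty is familiar in anisotropic approximation, where the determinant governs the asymptotic error (Babenko *et al.* [1], Chen, Sun, and Xu [6]). Cohen and Mirebeau [7, Section 5.4] point out the lack of uniformity, and Mirebeau [19] lists nonasymptotic bounds as an open problem.

The classical uniform results rest on other hypotheses. The rate $n^{-4/(d+4)}$ holds when a norm of the whole Hessian is bounded (Birman and Solomjak [2], Stone [21]). It also holds for Lipschitz convex functions (Bronshtein [3]; see Han and Wellner [10] and Kur and Putterman [16]). Rough directions can be accommodated if an index or composite structure is assumed (Juditsky, Lepski, and Tsybakov [14], Conn and Li [8]).

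Our purpose is to obtain a uniform result in every dimension from the signs of the curvatures. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathcal H_m$. We show that, for bounded $C^2$ functions, a bound on

$$\int_I|\nabla m|^2+\int_I\sum_{i<j}(\lambda_i\lambda_j)^+\tag{1.2}$$

yields the rate $n^{-4/(d+4)}$ up to logarithms. A bound on the first term alone cannot give more than $n^{-2/(d+2)}$. The second term is therefore worth a whole derivative, although it charges nothing for a single large eigenvalue or for a pair of large eigenvalues of opposite sign.

The geometric background is the theorem of Hartman and Nirenberg [11] that flat graphs are ruled; see Korobkov [15] and Jerrard and Pakzad [13] for versions with less regularity. As in [15], we work with level curves of derivatives. Here the curvature does not vanish, so an estimate is needed, and it must not involve the size of the Hessian. This estimate is Lemma 3.2. Its use on one frequency band at a time follows the idea of curvelets and bandelets (Candès and Donoho [4], Le Pennec and Mallat [17]).

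Our estimator aggregates a finite net and is not computationally efficient. We do not prove that a single local linear smoother attains the rate, and we do not determine whether the logarithms are needed.

Section 2 contains the statistical results. Section 3 states the entropy theorem and the lemmas that lead to it. All proofs are in Section 4.

## 2. CURVATURE SIGNS AND THE MINIMAX RISK

For a symmetric matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_d$, put

$$\kappa_+(M)=\sum_{i<j}(\lambda_i\lambda_j)^+,\qquad \kappa(M)=\sum_{i<j}|\lambda_i\lambda_j|.$$

When $\nabla m$ is bounded, the Gauss equation shows that $\kappa_+(\mathcal H_m)$ is comparable to the positive part of the largest sectional curvature of the graph of $m$.

We use the following assumptions. On the design and the errors:

(D.1) $f\le B$ on $I$.

(E.1) The error $\eta=Y-m(X)$ satisfies $E(e^{z\eta}\mid X)\le e^{\nu^2z^2/2}$ for all real $z$.

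On the regression function:

(R.1) $m\in C^2(I)$ and $|m|\le1$.

(R.2) $\int_I\{|\nabla m|^2+\kappa_+(\mathcal H_m)\}\le V$.

Let $\mathcal M(V)$ be the class defined by (R.1) and (R.2). The *Gaussian model* is the case in which $f\equiv1$ and $\eta$ is $N(0,\nu^2)$, independent of $X$, with $\nu>0$. Unless otherwise indicated, $b$, $c$ and $C$ are positive constants depending only on $d$, whose values may change.

The three cases distinguished in [9] enter (R.2) as follows.

- *Case* I. $\mathcal H_m$ is definite. The inequality of arithmetic and geometric means gives $|\det\mathcal H_m|^{2/d}\le\kappa_+(\mathcal H_m)$. Hence the integral of (1.1) over these points is at most $V^{d/(d+4)}n^{-4/(d+4)}$.
- *Case* II. $\mathcal H_m$ has eigenvalues of both signs. Only pairs of equal sign are charged. If there is just one eigenvalue of each sign, then $\kappa_+=0$.
- *Case* III. $\mathcal H_m$ is semidefinite and singular. Only pairs of nonzero eigenvalues are charged. If the rank is at most one, then $\kappa_+=0$.

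In particular, $\kappa_+$ vanishes for single-index functions $a(\beta^Tx)$ and for varying-coefficient functions $a_1(x_1)+\sum_{j\ge2}x_ja_j(x_1)$, however large their second derivatives are. Since $\kappa_+(M)\le C|M|^2$, where $|M|$ is the Frobenius norm, the class also contains the functions satisfying (R.1) in a ball of $W^{2,2}(I)$. It contains the usual curvature constraints too.

**LEMMA 2.1.** *Suppose that $m$ satisfies (R.1) and $|\nabla m|\le1$. If, for some $0\le k\le d$, it is convex in its first $k$ coordinates and concave in the others, then $m\in\mathcal M(C)$.*

Our main result says that the bound found in Case I holds uniformly over the whole class.

**THEOREM 2.1.** *Let $d\ge2$ and $n\ge2$.*

(i) *Assume (D.1) and (E.1). There is an estimator $\hat m_n$, constructed from the sample and $\nu$, such that for every $1\le V\le n^{4/d}$,*

$$\sup_{m\in\mathcal M(V)}E\int_I(\hat m_n-m)^2f\le C(d,B,\nu)\,V^{d/(d+4)}\,n^{-4/(d+4)}(\log n)^{b}.$$

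(ii) *In the Gaussian model, for the same range of $V$, every estimator $\tilde m_n$ satisfies*

$$\sup_{m\in\mathcal M(V)}E\int_I(\tilde m_n-m)^2\ge c(d,\nu)\,V^{d/(d+4)}\,n^{-4/(d+4)}.$$

Formula (1.1) might suggest using the determinant in place of $\kappa_+$, or integrating a power of the curvature smaller than one. The next theorem excludes the first possibility for $d\ge3$, and the second for all $d\ge2$.

Let $\mathcal L$ consist of the functions that satisfy (R.1) and $|\nabla m|\le1$. Its minimax integrated squared error is of order $n^{-2/(d+2)}$ [21].

**THEOREM 2.2.** *In the Gaussian model, the minimax integrated squared error is at least*

(i) *$c(d,\nu)\,n^{-2/(d+2)}$ over the $m\in\mathcal L$ whose Hessian is nowhere definite, if $d\ge3$;*

(ii) *$c(d,\nu)\,n^{-2/(d+1)}$ over the $m\in\mathcal L$ with $\det\mathcal H_m\equiv0$;*

(iii) *$c(d,\nu)\,n^{-2/(d+2)}$ over the $m\in\mathcal L$ with $\int_I\kappa(\mathcal H_m)^p\le1$, for any $0<p<1$.*

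The rate in (ii) is slower than $n^{-4/(d+4)}$ exactly when $d\ge3$. In the class of (i), the asymptotic error constant can be made arbitrarily small at every point by the choice of the bandwidth matrix. Nevertheless, no estimator improves on the Lipschitz rate there.

## 3. ENTROPY OF THE CLASS

Let $N(\varepsilon,\mathcal F)$ be the least number of balls of radius $\varepsilon$ in $L^2(I)$ that cover $\mathcal F$. Theorem 2.1(i) follows from the next result, which says that $\mathcal M(V)$ has, up to logarithms, no more entropy than a Sobolev ball of order two.

**THEOREM 3.1.** *For $d\ge2$, $V\ge1$ and $0<\varepsilon\le1$,*

$$\log N(\varepsilon,\mathcal M(V))\le C\left(\frac{\sqrt V}{\varepsilon}\right)^{d/2}\left(\log\frac{2V}{\varepsilon}\right)^{b}.$$

We first study the class

$$\mathcal G=\Big\{g\in C_c^\infty(I):\ \int\big(|\nabla g|^2+\kappa(\mathcal H_g)\big)\le1\Big\},$$

and reduce $\mathcal M(V)$ to it afterwards. Fix $g\in\mathcal G$, extended by zero, and write

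$$x=(s,t)\in\mathbb R\times\mathbb R^{d-1},\qquad u=\partial g/\partial s,\qquad q=\nabla_tg.$$

### *Level Curves over a Path*

Let $\pi:[0,|\pi|]\to\mathbb R^{d-1}$ be a polygonal path with unit speed, and let $S=\mathbb R\times[0,|\pi|]$. We regard $g,u,q$ as functions on the strip $S$ through the map $(s,r)\mapsto(s,\pi(r))$. The sets $\mathbb R\times\{r\}$ are called *lines*, and the two extreme lines are the *ends*.

A lattice $\theta+\delta\mathbb Z$ is *generic* for $\pi$ if it omits zero and its points are regular values of $u$, both on the strip over each straight piece and on the line over each vertex. By Sard's theorem, this holds for almost every $\theta$.

For a generic lattice, the set $\Gamma=\{u\in\theta+\delta\mathbb Z\}\subset S$ consists of finitely many disjoint loops and arcs, and the arcs have their endpoints on the ends. Define

$$\tau(W)=\int_{\Gamma\cap W}|dq|,\qquad \mathcal E(\pi,\delta)=|\pi|\,\tau(S).$$

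We need three kinds of regions.

- Let $\gamma_1,\dots,\gamma_M$ be the arcs that join the two ends, numbered from left to right. They divide $S$ into closed *gaps* $G_0,\dots,G_M$, where $G_k$ lies between $\gamma_k$ and $\gamma_{k+1}$.
- Every other component of $\Gamma$ cuts off a compact region that misses at least one end. We call this region a *pocket*. Any two pockets are nested or disjoint.
- Removing its pockets and its bounding arcs from $G_k$ leaves the *core* of $G_k$.

The cores are exactly the components of $S\setminus\Gamma$ that meet both ends, and the closure of each core contains the bounding arcs of its gap. On the core of $G_k$, the function $u$ stays in an interval $A_k$ between two consecutive lattice points. Let $b_k$ be the midpoint of $A_k$.

**LEMMA 3.1.** *For a generic lattice there are convex sets $C_0,\dots,C_M\subset\mathbb R^d$ with the following properties.*

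(i) *If $(s,r)\in G_k$, then $(s,\pi(r))\in C_k$.*

(ii) *For each $r$ there is a set of values of $s$, of measure at most $10\,\mathcal E(\pi,\delta)/\delta$, outside which, for all $k$,*

$$(s,\pi(r))\in C_k\quad\Longrightarrow\quad|u(s,\pi(r))-b_k|\le3\delta.$$

The sets $C_k$ are convex in $\mathbb R^d$, although they are built from a two-dimensional strip. This is what allows the argument to work in every dimension.

### *Approximation by Ruled Functions*

Let $T\subset[0,1]^{d-1}$ be a cube of side $h$, and let $T^*$ be the concentric cube of side $C_0h$, where $C_0=C_0(d)$ is large.

A function $\tilde u$ on $[0,1]\times T$ is a *ruled step function* if there are a simplex $\Delta\supset T$ and affine functions

$$0=\sigma_0\le\sigma_1\le\dots\le\sigma_{M+1}=1\quad\text{on }\Delta$$

such that $\tilde u$ is constant on each set $\{\sigma_k(t)<s<\sigma_{k+1}(t)\}$. No bound is placed on $M$.

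**LEMMA 3.2.** *Let $J\ge0$ be an integer and $\delta_j=2^jh$. There is a ruled step function $\tilde u$ such that*

$$\sum_{j=0}^J\delta_j^2\,\big|\{x\in[0,1]\times T:\ |u-\tilde u|>10\delta_j\}\big|\le C(J+1)\,h^2\int_{\mathbb R\times T^*}\kappa(\mathcal H_g).$$

### *Sparse Expansion*

Consider the part of $g$ at frequencies of size $1/w$. Lemma 3.2 describes it, with error about $wh$, in terms of flat windows of thickness $w$ and side $h$, each with its own orientation. For accuracy $\varepsilon$ we take $wh=\varepsilon$. The number of windows is then of order $1/(wh^{d-1})$, which is at most $\varepsilon^{-d/2}$ when $w\le h$.

**LEMMA 3.3.** *Let $\varepsilon\in\{4^{-1},4^{-2},\dots\}$ and $L=\log(1/\varepsilon)$. There is a family of at most $\varepsilon^{-C}$ functions such that every $g\in\mathcal G$ lies within $C\varepsilon L$, in $L^2(I)$, of the span of at most $C\varepsilon^{-d/2}L^{d+1}$ of them. Consequently, for all $0<\varepsilon\le1$,*

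$$\log N(\varepsilon,\mathcal G)\le C\varepsilon^{-d/2}\log^b(2/\varepsilon).\tag{3.1}$$

### *Removal of the Boundary and of the Negative Curvature*

Multiplying $m$ by a cutoff function can create an uncontrolled amount of curvature. The next lemma provides a substitute. Put $Q=[-1,1]^d$ and $D=(-4,4)^d$.

**LEMMA 3.4.** *Let $m\in C^2(\bar D)$ satisfy $|m|\le1$ and $\int_D\{|\nabla m|^2+\kappa_+(\mathcal H_m)\}\le V$, where $V\ge1$. For each $0<\varepsilon\le1$ there is $g\in C_c^\infty(D)$ with*

$$\|g-m\|_{L^2(Q)}\le C\varepsilon,\qquad\int_D\{|\nabla g|^2+\kappa(\mathcal H_g)\}\le CV\log^4(4/\varepsilon).$$

## 4. AUXILIARY RESULTS AND PROOFS

### *Results Involving Matrices*

Let $e_2(M)=\sum_{i<j}\lambda_i\lambda_j$. Then

$$\kappa(M)=2\kappa_+(M)-e_2(M),\qquad|M|^2=(\operatorname{tr}M)^2-2e_2(M).\tag{4.1}$$

Weyl's inequality for ordered eigenvalues gives

$$\kappa_+(M+N)\le\kappa_+(M)+C|N|\,(|M+N|+|N|).\tag{4.2}$$

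Suppose that $A$ is diagonal, with diagonal entries in $(0,1]$. By Ostrowski's theorem [12, Theorem 4.5.9], the ordered eigenvalues of $AMA$ are those of $M$ multiplied by numbers in $(0,1]$. Hence

$$\kappa_+(AMA)\le\kappa_+(M).\tag{4.3}$$

*Proof of Lemma 2.1.* We use the device of Minty [18]. Let $U$ be the diagonal matrix with $k$ entries $1$ followed by $d-k$ entries $-1$. The matrix $M=U\mathcal H_m$ has positive semidefinite symmetric part, so the map $x\mapsto x+U\nabla m(x)$ is injective. Its image has volume at most $3^d$.

Moreover, $(\mathrm{Id}+M)^T(\mathrm{Id}+M)\ge\mathrm{Id}+\mathcal H_m^2$. The Jacobian of the map is therefore at least $\prod_i(1+\lambda_i^2)^{1/2}\ge c\,\kappa(\mathcal H_m)$. Integration over $I$ proves the claim. ∎

### *Results Involving Level Curves*

*Proof of Lemma 3.1.* Put $\mathcal E=\mathcal E(\pi,\delta)$ and $\mathcal E_k=|\pi|\tau(G_k)$, so that $\sum_k\mathcal E_k\le2\mathcal E$. Let $a_k$ be the value of $u$ on $\gamma_k$. It is an endpoint of both $A_{k-1}$ and $A_k$.

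*Step 1: $g$ is nearly affine on each arc.* Let $\ell_k$ be the affine function on $\mathbb R^d$ tangent to $g$ at some point $z_0$ of $\gamma_k$. Then $\partial_s\ell_k=a_k$. Along $\gamma_k$ we have $d(g-\ell_k)=(q-q(z_0))\cdot dt$, where $t=\pi(r)$.

Let $z_1$ be another point of $\gamma_k$, lying over $t_1$. Integration by parts along the arc gives

$$(g-\ell_k)(z_1)=-\int_{z_0}^{z_1}(t-t_1)\cdot dq.$$

Therefore

$$|g-\ell_k|\le|\pi|\,\tau(\gamma_k)\quad\text{on }\gamma_k.\tag{4.4}$$

*Step 2: pockets carry little mass.* We claim that, for every $r$,

$$\int_{\{s:(s,r)\in G_k\}}\operatorname{dist}(u,A_k)\,ds\le\mathcal E_k.\tag{4.5}$$

The integrand vanishes on the closure of the core. Let $P$ be a maximal pocket of $G_k$, and suppose that it misses the end $r=|\pi|$; the other case is symmetric. Put $W=P\cap\{u>\sup A_k\}$, let $W_r$ be its section on the line $r$, and set

$$\phi(r)=\int_{W_r}(u-\sup A_k)\,ds.$$

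The function $\phi$ is Lipschitz and $\phi(|\pi|)=0$. Symmetry of the Hessian gives $\partial_ru=\pi'\cdot\partial_sq$. So, for almost every $r$,

$$\phi'(r)=\pi'(r)\cdot\int_{W_r}\partial_sq\,ds.$$

The integral of $dq$ around the boundary of the part of $W$ above the line $r$ is zero. That boundary consists of $W_r$ and pieces of $\Gamma$. Hence $|\phi'|\le\tau(\partial W)$, and so $\phi\le|\pi|\tau(\partial W)$.

The same argument applies to $P\cap\{u<\inf A_k\}$. The curves used for the two signs, and for different maximal pockets, are disjoint. Summation gives (4.5).

*Step 3: a change of level gives an almost separating hyperplane.* Call $k\in\{1,\dots,M-1\}$ a *wall* if $a_k\ne a_{k+1}$. In that case $a_k$ and $a_{k+1}$ are the two endpoints of $A_k$, and

$$\ell_{k+1}-\ell_k=\pm\delta\,\{s-\omega_k(t)\}$$

for an affine function $\omega_k$ on $\mathbb R^{d-1}$. With $\rho_k=2\mathcal E_k/\delta$, we claim that on $G_j$

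$$s\le\omega_k(t)+\rho_k\quad\text{if }j<k,\qquad s\ge\omega_k(t)-\rho_k\quad\text{if }j>k.\tag{4.6}$$

By the symmetries $s\mapsto-s$ and $g\mapsto-g$, it suffices to treat $j<k$ and $a_{k+1}=a_k+\delta$.

Start at a point of $G_j$ and move to the right along its line. Let $z$ be the first point of $\gamma_{k+1}$ that is reached, and let $y$ be the last point of $\gamma_k$ before $z$. The segment $[y,z]$ lies in $G_k$. By (4.4) and (4.5),

$$(\ell_{k+1}-\ell_k)(y)=(\ell_{k+1}-g)(z)+\int_y^z(u-a_{k+1})\,ds+(g-\ell_k)(y)\le2\mathcal E_k.$$

The starting point is not to the right of $y$, and $\ell_{k+1}-\ell_k$ increases with $s$. This proves (4.6).

*Step 4: the convex sets.* Let $C_j$ be the set of $(s,t)\in\mathbb R^d$ that satisfy (4.6) for all walls $k\ne j$. It is convex, and (i) holds.

Fix $r$. Discard the $s$ for which $|s-\omega_k(\pi(r))|\le\rho_k$ for some wall $k$. They have measure at most $8\mathcal E/\delta$. Discard also the $s$ for which $(s,r)\in G_j$ and $\operatorname{dist}(u,A_j)>\delta$ for some $j$. By (4.5), they have measure at most $2\mathcal E/\delta$.

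Consider a remaining point that lies in $G_j$ and whose image lies in $C_k$. Its image also lies in $C_j$. There is no wall strictly between $j$ and $k$, since otherwise the point would have been discarded. Thus $A_j$ and $A_k$ have a common endpoint, and

$$|u-b_k|\le|u-b_j|+|b_j-b_k|\le\tfrac32\delta+\delta.\qquad∎$$

*Proof of Lemma 3.2.* Choose $d$ balls of radius $h$ inside $T^*$ such that, whenever one point $v_i$ is taken from each, the simplex $\Delta=\operatorname{conv}(v_1,\dots,v_d)$ contains $T$.

Let $\pi_0$ be the polygonal path through $v_1,\dots,v_d$. For $t\in T$, let $\pi_t$ be $\pi_0$ followed by the segment from $v_d$ to $t$. We use the nested lattices $\theta+\delta_j\mathbb Z$. For almost every $(\theta,v_1,\dots,v_d)$ they are generic for $\pi_0$ and for almost every $\pi_t$. Fix such a choice for the moment.

*Step 1: construction.* Consider the arcs $\gamma_1,\dots,\gamma_M$ and the cores $O_0,\dots,O_M$ for the path $\pi_0$ and the finest lattice. Denote the corresponding midpoints by $\beta_0,\dots,\beta_M$.

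Let $y_{ki}$ be the $s$-coordinate of the leftmost point of $\gamma_k$ on the line over $v_i$. Put $y_{0i}=0$ and $y_{M+1,i}=1$. For each $i$, these numbers increase with $k$.

Let $\sigma_k$ be the affine function with $\sigma_k(v_i)=y_{ki}$ for all $i$. The functions $\sigma_k$ are ordered on $\Delta$. Set

$$Z_k=\{(s,t):t\in\Delta,\ \sigma_k(t)\le s\le\sigma_{k+1}(t)\},$$

and let $\tilde u=\beta_k$ in the interior of $Z_k$.

The set $Z_k$ is the convex hull of the $2d$ points $(y_{ki},v_i)$ and $(y_{k+1,i},v_i)$. All of these are images of points in the closure of $O_k$. This includes the cases $k=0$ and $k=M$, because $u=0$ for $s\notin(0,1)$.

*Step 2: comparison with coarser lattices and longer paths.* Fix $\delta=\delta_j$ and $t\in T$, and write $\mathcal E=\mathcal E(\pi_t,\delta)\ge\mathcal E(\pi_0,\delta)$. Apply Lemma 3.1, with the lattice $\theta+\delta\mathbb Z$, to $\pi_0$ and to $\pi_t$.

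In either strip, $O_k$ is connected and misses the level curves of this lattice. Its closure therefore lies in a single gap. By convexity, all of $Z_k$ lies in the convex set attached to that gap.

For $\pi_0$, the set $O_k$ meets both ends, so it lies in the core of that gap. The midpoint attached to the gap is then within $\delta$ of $\beta_k$. Hence, on the line over each $v_i$ and outside a set of measure $10\mathcal E/\delta$,

$$|u-\beta_k|\le4\delta\quad\text{on }Z_k,\text{ for all }k.\tag{4.7}$$

For $\pi_t$, let $\beta_k'$ be the midpoint attached to the gap that contains $O_k$. On the line over each of $v_1,\dots,v_d,t$, and outside a set of measure $10\mathcal E/\delta$,

$$|u-\beta_k'|\le3\delta\quad\text{on }Z_k,\text{ for all }k.\tag{4.8}$$

Call $k$ *bad* if $|\beta_k-\beta_k'|>7\delta$. By (4.7) and (4.8), the function

$$\sum_{k\text{ bad}}(\sigma_{k+1}-\sigma_k)$$

is at most $20\mathcal E/\delta$ at every vertex of $\Delta$. It is affine, so the same bound holds at $t$. Using (4.8) on the line over $t$, we conclude that

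$$\big|\{s\in[0,1]:|u(s,t)-\tilde u(s,t)|>10\delta\}\big|\le30\,\mathcal E(\pi_t,\delta)/\delta.\tag{4.9}$$

*Step 3: averaging.* Take $\theta$ uniform on $[0,\delta_J)$, each $v_i$ uniform on its ball, and $t$ uniform on $T$, all independently. Put $\bar\kappa(t)=\int\kappa(\mathcal H_g)(s,t)\,ds$.

The components of $\partial_su\,\partial_rq-\partial_ru\,\partial_sq$ are bounded linear combinations of $2\times2$ minors of $\mathcal H_g$, so they are bounded by $C\kappa(\mathcal H_g)$. For the lattice of spacing $\delta_j$, the coarea formula gives

$$E_\theta\{\delta_j\tau(S)\}=\int_S|\partial_su\,\partial_rq-\partial_ru\,\partial_sq|\,ds\,dr\le C\int_{\pi_t}\bar\kappa.$$

The path $\pi_t$ lies in $T^*$ and has length at most $Ch$. A fixed convex combination of two consecutive vertices of the path has density at most $Ch^{1-d}$, because one of its two coefficients is at least $1/2$. It follows that

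$$E\{\delta_j\,\mathcal E(\pi_t,\delta_j)\}\le Ch^2\,h^{1-d}\int_{T^*}\bar\kappa.$$

Multiply (4.9) by $\delta_j^2$, integrate over $t\in T$, and sum over $j$. The expectation of the right-hand side is at most $C(J+1)h^2\int_{T^*}\bar\kappa$. Some generic choice of $(\theta,v_1,\dots,v_d)$ therefore satisfies the asserted bound. ∎

### *Fourier Decomposition*

*Proof of Lemma 3.3.* Expand $g$ in its Fourier series on $I$, with frequencies $\xi\in2\pi\mathbb Z^d$. The frequencies with $|\xi|_\infty>1/\varepsilon$ contribute at most $\varepsilon$ in $L^2$, since $\|\nabla g\|_2\le1$. There are at most $C\varepsilon^{-d/2}$ frequencies with $|\xi|_\infty\le\varepsilon^{-1/2}$, and we include their exponentials in the family.

Divide the remaining frequencies into the sets

$$\Omega_{i,w}=\{\xi:\ 1/(2w)<|\xi_i|=|\xi|_\infty\le1/w\},\qquad 1\le i\le d,\quad w=\varepsilon,2\varepsilon,4\varepsilon,\dots,\sqrt\varepsilon/2,$$

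assigning ties to the smallest $i$. There are at most $CL$ such sets, each with at most $C\varepsilon^{-d}$ elements.

By symmetry it is enough to treat $\Omega=\Omega_{1,w}$, on which $\hat g(\xi)=\hat u(\xi)/(\mathrm i\xi_1)$. Two kinds of error will occur. An $L^2$ error in $u$ is multiplied by at most $2w$. An error of at most $C\varepsilon^d$ in each $\hat u(\xi)$ contributes at most $C\varepsilon$.

*Step 1: replacing $u$ by a ruled function.* Put $h=\varepsilon/w$ and $R=\varepsilon^{-d}$. Let $J=\lceil C_1L\rceil$, where $C_1$ is large enough that $2^Jh\ge R$. Let $u^R$ be $u$ truncated to $[-R,R]$. Then $\|u-u^R\|_1\le\|u\|_2^2/R\le\varepsilon^d$, which is an error of the second kind.

Partition $[0,1]^{d-1}$ into cubes $T$ of side $h$. Apply Lemma 3.2 to each cube, and truncate the resulting function to $[-R,R]$. This gives a function $\tilde u$ on $I$ that is a ruled step function over each $T$.

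Truncation does not increase differences, and the cubes $T^*$ have bounded overlap. Splitting the integral according to the dyadic size of $|u^R-\tilde u|$, we obtain

$$\|u^R-\tilde u\|_2^2\le Ch^2L.$$

Replacing $u$ by $\tilde u$ on $\Omega$ therefore changes $g$ by at most $C\varepsilon\sqrt L$.

*Step 2: cutting into thin layers.* Fix $T$, and let $v_1,\dots,v_d$ be the vertices of its simplex. Insert convex combinations of consecutive functions $\sigma_k$, so that the sums $\sum_i\sigma_k(v_i)$ take every value in $w\mathbb Z\cap[0,d]$. The corresponding hyperplanes cut $[0,1]\times T$ into $d/w$ layers, each of thickness at most $w$ in the $s$-direction.

For each layer, take the affine function describing its lower face. Round its values at one fixed corner of $T$, and at the $d-1$ adjacent corners, to multiples of $w$. This gives an affine function $\sigma$, from a list of at most $Cw^{-d}$ possibilities, such that $|s-\sigma(t)|\le Cw$ on the layer.

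*Step 3: expansion on a layer.* For $\xi\in\Omega$ we have, on the layer,

$$e^{-\mathrm i\xi_1s}=e^{-\mathrm i\xi_1\sigma(t)}\sum_{j<J}\frac{(-\mathrm i\xi_1)^j(s-\sigma(t))^j}{j!}+O(C^J/J!).$$

If $C_1$ is large, then $RC^J/J!\le\varepsilon^d$. The remainders over all layers thus give an error of the second kind.

The moments $\int\tilde u(s,t)(s-\sigma(t))^j\,ds$, taken across the layer, are polynomials in $t$ of degree at most $J$. This is because $\tilde u$ is constant between ordered affine graphs, however many there are.

Write $\xi=(\xi_1,\xi')$. The contribution of the layer to $g$ now lies in the span of the functions with Fourier coefficients

$$1_\Omega(\xi)\,\xi_1^{j-1}\int_Tt^\alpha e^{-\mathrm i\{\xi_1\sigma(t)+\xi'\cdot t\}}\,dt,\qquad j<J,\quad|\alpha|\le J.\tag{4.10}$$

There are at most $CJ^d$ of these for each layer.

*Step 4: counting.* As $i,w,T,\sigma,j,\alpha$ vary, there are at most $\varepsilon^{-C}$ functions (4.10). The number used for a given $g$ is at most

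$$CJ^d\sum_w\frac1{wh^{d-1}}=CJ^d\sum_w\frac{w^{d-2}}{\varepsilon^{d-1}}\le C\varepsilon^{-d/2}L^{d+1}.$$

The errors on different frequency sets are orthogonal, so the total error is at most $C\varepsilon L$.

Let $N_0$ be this bound on the number of terms. There are at most $\varepsilon^{-CN_0}$ possible spans. In each span the approximants have norm at most $C$, so they are covered by $(C/\varepsilon)^{2N_0}$ balls of radius $\varepsilon$. Taking real parts gives $\log N(C\varepsilon L,\mathcal G)\le CN_0L$. Changing $\varepsilon$ by a logarithmic factor proves (3.1). ∎

### *The Obstacle Problem*

*Proof of Lemma 3.4.* Put $\Lambda=\log(4/\varepsilon)$. Fix a smooth function $0\le\chi\le1$ that vanishes on $Q$ and equals one outside $2Q$. Let $\psi=\varepsilon e^{\Lambda\chi}$. Then $\psi=\varepsilon$ on $Q$, $\psi=4$ outside $2Q$, and

$$\psi\le4,\qquad|\mathcal H_\psi|\le C\Lambda^2\psi.$$

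Let $v$ minimize $\int_D|\nabla v|^2$ subject to $v-m\in W_0^{1,2}(D)$ and $|v-m|\le\psi$. We use the following standard facts about the problem with two separated $C^2$ obstacles [23, Chapter 4].

- The Laplacian $\Delta v$ is bounded, and $v\in W^{2,p}_{\rm loc}(D)$ for every finite $p$.
- The function $v$ is harmonic off the contact set $F=\{|v-m|=\psi\}$.
- Almost everywhere, $\Delta v\ge0$ where $v=m+\psi$, and $\Delta v\le0$ where $v=m-\psi$.

On the two parts of $F$ we have $\mathcal H_v=\mathcal H_m\pm\mathcal H_\psi$ almost everywhere, by the locality of Sobolev derivatives.

Truncation to $[-1,1]$ preserves the constraints, so $|v|\le1$. In particular, $F\subset2Q$. Comparison with $m$ gives $\int|\nabla v|^2\le V$. The sign conditions give

$$\int_D\psi|\Delta v|=\int_D(v-m)\Delta v=\int_D\nabla v\cdot(\nabla m-\nabla v)\le V/4.\tag{4.11}$$

Fix a smooth cutoff $\zeta$ that equals one on $\frac52Q$ and is supported in $3Q$. Put $g_0=\zeta v$. Outside $\frac52Q$, interior estimates for harmonic functions give $|\mathcal H_{g_0}|\le C$. Also $\int|\nabla g_0|^2\le CV$.

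Since $g_0\in W^{2,2}$ has compact support, $\int(\Delta g_0)^2=\int|\mathcal H_{g_0}|^2$. By (4.1),

$$\int e_2(\mathcal H_{g_0})=0.\tag{4.12}$$

Again by (4.1), there is $C_2\ge1$ such that $\kappa\le-C_2e_2$ for all matrices of trace zero, while $\kappa\le-C_2e_2+2C_2\kappa_+$ for all symmetric matrices. Apply the first inequality on $\frac52Q\setminus F$ and the second elsewhere. With (4.12), this gives

$$\int\kappa(\mathcal H_{g_0})\le C+2C_2\int_F\kappa_+(\mathcal H_v).\tag{4.13}$$

On $F$, use (4.2) together with $|\mathcal H_v|\le|\Delta v|+\sqrt{2\kappa(\mathcal H_v)}$, which follows from (4.1). Young's inequality then yields

$$\kappa_+(\mathcal H_v)\le\kappa_+(\mathcal H_m)+C\Lambda^2\psi|\Delta v|+\frac{\kappa(\mathcal H_v)}{4C_2}+C\Lambda^4.$$

Insert this in (4.13), use (4.11), and absorb the third term, whose integral is finite. We obtain $\int\kappa(\mathcal H_{g_0})\le C\Lambda^4V$.

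Finally, $|g_0-m|\le\varepsilon$ on $Q$. The function $\kappa$ is continuous with quadratic growth, so $\int\kappa(\mathcal H_g)$ is continuous in $g\in W^{2,2}$. A sufficiently fine mollification of $g_0$ has the required properties. ∎

### *Proofs of the Theorems*

*Proof of Theorem 3.1.* Partition $(0,1)$ into intervals whose lengths are comparable to their distances from $\{0,1\}$ and whose fourfold dilates have closure in $(0,1)$. Keep those of length at least $c\varepsilon^2$. Their products are at most $C\log^d(2/\varepsilon)$ boxes, which cover $I$ up to a set of volume $\varepsilon^2$. On that set we approximate $m$ by zero.

Write a box as $x_0+AQ$, where $A$ is diagonal with diagonal entries in $(0,1]$, and put $a=\det A$. If $a\le\varepsilon^2$, zero approximates $m$ on the box within $C\varepsilon$.

Otherwise, by (4.3), the function $z\mapsto m(x_0+Az)$ satisfies the hypotheses of Lemma 3.4 with $V/a$ in place of $V$. Apply that lemma with accuracy $\varepsilon/\sqrt a$, and put $\Lambda=\log(4/\varepsilon)$. After rescaling $D$ to $I$ and dividing by $C\Lambda^2\sqrt{V/a}$, the resulting function belongs to $\mathcal G$.

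An error of $C\varepsilon$ on the box corresponds to an error of $C\varepsilon/\sqrt a$ in the variable $z$. It is therefore enough to cover $\mathcal G$ at radius

$$\frac{\varepsilon/\sqrt a}{\Lambda^2\sqrt{V/a}}=\frac{\varepsilon}{\Lambda^2\sqrt V},$$

which does not depend on the box. By (3.1), the logarithm of the number of balls needed is at most $C(\sqrt V/\varepsilon)^{d/2}\log^b(2V/\varepsilon)$.

Combining the boxes multiplies this bound by $C\log^d(2/\varepsilon)$ and gives a total error of at most $C\varepsilon\log^{d/2}(2/\varepsilon)$. Changing $\varepsilon$ by a logarithmic factor and enlarging $b$ completes the proof. ∎

*Proof of Theorem 2.1(i).* We use a progressive mixture, as in Catoni [5] and Yang [25].

Let $V_j=\min(2^j,n^{4/d})$ for $j\ge0$. There are at most $C\log n$ distinct values. For each, take a minimal $\varepsilon_j$-net of $\mathcal M(V_j)$, where

$$\varepsilon_j^2=V_j^{d/(d+4)}n^{-4/(d+4)},$$

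and truncate its members to $[-1,1]$. Let $\varpi$ be the probability that gives equal mass to each net and is uniform within each net.

Put $\lambda=1/(16+2\nu^2)$. Let $p_i$ be the average of the net functions $\varphi$ with weights proportional to

$$\varpi(\varphi)\exp\Big\{-\lambda\sum_{l<i}(Y_l-\varphi(X_l))^2\Big\},$$

and set $\hat m_n=n^{-1}\sum_{i=1}^np_i$. Define

$$W_i(\varphi)=\varpi(\varphi)\exp\Big\{\lambda\sum_{l\le i}\big[(Y_l-p_l(X_l))^2-(Y_l-\varphi(X_l))^2\big]\Big\}.$$

Condition on the first $i-1$ observations and on $X_i$. Write $y=(\varphi-p_i)(X_i)$ and $z=2\lambda y\,(m-p_i)(X_i)$. Then $|z|\le1/2$ and $z^2\le16\lambda^2y^2$. By (E.1), the conditional expectation of $W_i(\varphi)/W_{i-1}(\varphi)$ is at most

$$\exp(z-16\lambda^2y^2)\le e^{z-z^2}\le1+z.$$

By the definition of $p_i$, the average of $z$ with weights $W_{i-1}(\varphi)$ is zero. Hence $E\sum_\varphi W_n(\varphi)\le1$, and Jensen's inequality gives $E\log W_n(\varphi)\le0$ for every $\varphi$. By the convexity of the squared norm,

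$$E\int(\hat m_n-m)^2f\le\int(\varphi-m)^2f+\frac{\log(1/\varpi(\varphi))}{\lambda n}.$$

Choose $j$ with $V\le V_j\le2V$, and choose $\varphi$ in the corresponding net within $\varepsilon_j$ of $m$. The first term is at most $B\varepsilon_j^2$. Since $(\sqrt{V_j}/\varepsilon_j)^{d/2}=n\varepsilon_j^2$, Theorem 3.1 bounds the second term by $C(d,\nu)\,\varepsilon_j^2(\log n)^b$. ∎

For the lower bounds we use the following consequence of Assouad's lemma [24, Section 2.7.2].

**LEMMA 4.1.** *In the Gaussian model, suppose that a class contains $m_0+\sum_{k\le N}\theta_k\varphi_k$ for all $\theta\in\{0,1\}^N$. Suppose also that the $\varphi_k$ have disjoint supports and $\|\varphi_k\|_2^2=\alpha\le1/n$. Then the minimax integrated squared error over the class is at least $c(\nu)N\alpha$.*

*Proof of Theorem 2.1(ii).* Fix a nonzero $\varphi\in C_c^\infty(I)$ with sufficiently small $C^2$ norm. Partition $I$ into cubes $x_k+wI$, where $w=1/\lceil(nV)^{1/(d+4)}\rceil$. Put $m_0=0$ and

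$$\varphi_k(x)=\sqrt V\,w^2\,\varphi((x-x_k)/w).$$

Since $V\le n^{4/d}$, we have $\sqrt Vw^2\le1$. All the sums in Lemma 4.1 therefore belong to $\mathcal M(V)$. Moreover, $\alpha\le Vw^{d+4}\le1/n$ and $N\alpha=cVw^4$. This gives the bound. ∎

*Proof of Theorem 2.2.* The minimax risk does not increase with $n$, so we may take $n$ large.

(i) Let $w=n^{-1/(d+2)}$ and

$$m_0(x)=\frac w4\{\cos(x_1/w)+\cos(x_2/w)\}.$$

As $d\ge3$, the Hessian of $m_0$ is singular everywhere. The set on which $\cos(x_1/w)\ge1/2$ and $\cos(x_2/w)\le-1/2$ contains at least $cw^{-d}$ disjoint cubes $x_k+wI$ inside $I$. On these cubes,

$$\partial_1^2m_0\le-\frac1{8w},\qquad\partial_2^2m_0\ge\frac1{8w}.$$

Take $\varphi_k(x)=w\,\varphi((x-x_k)/w)$, with $\varphi$ as in the previous proof. The two derivatives keep their signs, so the Hessian of every sum in Lemma 4.1 is indefinite on the cubes and singular elsewhere. All the sums belong to $\mathcal L$, and the lemma gives the lower bound $c(d,\nu)w^2$.

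(ii) Take $m_0=0$ and $w=n^{-1/(d+1)}$. Use bumps of height $cw$ and width $w$ that depend only on the first $d-1$ coordinates. The Hessian determinant vanishes identically, and Lemma 4.1 again gives $c(d,\nu)w^2$.

(iii) Fix a nonzero continuous piecewise affine function with finitely many pieces, compact support in $I$, and a small Lipschitz constant. Let $\varphi$ be its mollification at a small radius $r$. Then $|\mathcal H_\varphi|\le C/r$.

Outside a $Cr$-neighborhood of the faces of codimension two, $\varphi$ is locally the sum of an affine function and a function of one linear form. There $\kappa(\mathcal H_\varphi)=0$. The neighborhood has volume at most $Cr^2$, so

$$\int\kappa(\mathcal H_\varphi)^p\le Cr^{2-2p}.$$

Take $m_0=0$, $w=n^{-1/(d+2)}$, and $\varphi_k(x)=w\,\varphi((x-x_k)/w)$ on $cw^{-d}$ disjoint cubes. Every sum $m$ in Lemma 4.1 belongs to $\mathcal L$ and satisfies $\int\kappa(\mathcal H_m)^p\le Cw^{-2p}r^{2-2p}$. This is at most one when $r$ is small enough. Since $\|\varphi\|_2$ stays bounded away from zero as $r\to0$, the lemma gives $c(d,\nu)w^2$. ∎
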